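# Sharp bounds, independent of the feasible set, on the strong stability radius of multiobjective integer linear programs with pointed criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a multiobjective integer linear programming problem whose criteria are partitioned into groups, a solution being efficient if it is Pareto optimal for some group. Emelichev and Nikulin proved that its strong stability radius is positive and, when finite, at most the norm of the criteria matrix. We fix the matrix, assuming that the criteria of each group have a common direction of decrease. For all Hölder norms, we find the exact infimum and supremum of the finite radii over all finite feasible sets in $\mathbf Z^n$. Matrices with a positive infimum exist if and only if the largest group has $\mu\ge n$ criteria, or two groups together have more than $n$. For $\mu<n$ and almost every matrix, the least radius over feasible sets in $[-T,T]^n$ is $T^{-n/\mu+o(1)}$, unless the cones spanned by two groups cross. In that case it stays bounded away from zero, while the Emelichev–Nikulin lower bound still falls to $T^{-n/\mu+o(1)}$.

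**Keywords:** multiobjective integer programming, parameterized optimality, strong stability radius, criteria cone, Diophantine approximation.

## 1 Introduction

The coefficients of a discrete optimization model are rarely known exactly, and stability analysis asks what remains of the solution set when they change. Its qualitative branch seeks conditions for various types of stability [1, 2]. Its quantitative branch, which goes back to Leontev [3], measures the largest harmless perturbation, called a stability radius.

A multiobjective problem is strongly stable if every small perturbation leaves at least one efficient solution efficient. The corresponding radius was estimated for the Pareto set in [4, 5, 6] and for the set of extreme solutions in [7]. Emelichev and Nikulin [8] unified these estimates using a partition of the criteria into groups. They gave a positive lower bound $\varphi$, defined by enumeration of the feasible set. They also showed that the radius is either infinite or at most the norm of the criteria matrix $C$.

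The last bound does not involve the feasible set. This suggests a question: what are the best lower and upper bounds that depend on $C$ alone? Such bounds are available before the problem is solved, and they survive any change of constraints. We answer the question for every *pointed* matrix, that is, whenever the criteria within each group can be decreased simultaneously. Both bounds are determined by the cones spanned by the groups, and both are approached on sets of all integer points of polytopes.

The partition produces an effect which the bound $\varphi$ misses. A solution may survive by being Pareto optimal for one group before the perturbation and for another group after it. If two cones cross, this keeps the radius above a positive constant on all feasible sets, even when $\varphi$ can be made arbitrarily small. If they do not, and all groups have fewer than $n$ criteria, then for almost every matrix $\varphi$ and the radius have the same worst-case exponent of decay, which we compute. The additional upper bound of [8] for Boolean problems is not treated here.

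The closest a priori bounds known to us are those of smoothed analysis [9, 10], where a single objective is random and the feasible set is fixed first. Here the feasible set is chosen after the matrix. Our tools are classical: weighted sums [11], separation, and the Borel–Cantelli and transference arguments of Diophantine approximation [12]. The numbers $\kappa_{kl}$ below are mixed-norm versions of the cone-restricted singular values that express Renegar's distance to infeasibility [13, 14]. The device of making all perturbed criteria parallel is taken from [8].

Section 2 fixes the notation. Section 3 contains the lemmas, including two constructions of unfavourable feasible sets. The three theorems are proved in Section 4, and Section 5 gives corollaries and examples.

## 2 Definitions and problem formulation

Fix $n\ge2$, $m\ge1$, $p,q\in[1,\infty]$, and a partition of $N_m=\{1,\dots,m\}$ into nonempty groups $I_1,\dots,I_s$. Let $\mu\ge\nu$ be the sizes of the two largest groups, with $\nu=0$ if $s=1$. For $C\in\mathbf R^{m\times n}$, let $C_i$ be its $i$-th row and $C_{I_k}$ the submatrix with rows in $I_k$. Put
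$$\|C\|_{pq}=\big\|(\|C_1\|_p,\dots,\|C_m\|_p)\big\|_q,\qquad 1/p+1/p^*=1 .$$

We write $ax$ for the inner product in $\mathbf R^n$, $B$ for the closed Euclidean unit ball, and $\mathbf 1$ for a vector of ones. Vector inequalities, strict or not, are componentwise. The convex and conic hulls of the rows of a matrix $A$ are $\operatorname{conv}A$ and $\operatorname{cone}A$. A *positive combination* of $A$ is a linear combination of its rows with all coefficients positive.

A *feasible set* is a finite set $X\subset\mathbf Z^n$ with $|X|\ge2$. It is *lattice-convex* if $X=\operatorname{conv}X\cap\mathbf Z^n$, that is, if it consists of all integer solutions of a system of linear inequalities. The Pareto set of $A$ and the set of *efficient solutions* of $Cx\to\min_{x\in X}$ are
$$P(A,X)=\{x\in X:\ \text{no } y\in X \text{ has } Ay\le Ax,\ Ay\ne Ax\},\qquad G(C,X)=\bigcup_{k\in N_s}P(C_{I_k},X).$$
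The *strong stability radius* is
$$\rho(C,X)=\inf\{\|D-C\|_{pq}:\ G(C,X)\cap G(D,X)=\emptyset\},\qquad \inf\emptyset=\infty .$$

The problem is *non-trivial* if $G(C,X)\ne X$, and *non-degenerate* if $X\not\subseteq\operatorname{conv}G(C,X)$. For a non-trivial problem let
$$\varphi(C,X)=\max_{x'\in G(C,X)}\ \max_{k\in N_s}\ \min_{x\in X\setminus G(C,X)}\frac{\|[C_{I_k}(x-x')]^+\|_q}{\|x-x'\|_{p^*}},$$
where $[\cdot]^+$ is the componentwise positive part. Theorem 1 of [8] states that
$$0<\varphi(C,X)\le\rho(C,X), \tag{1}$$
that $\rho(C,X)\le\|C\|_{pq}$ for non-degenerate problems, and that $\rho(C,X)=\infty$ otherwise.

With the matrix $C$ we associate the sets
$$K_k=\operatorname{cone}C_{I_k},\qquad U=\mathbf R^n\setminus\bigcup_{k\in N_s}K_k,\qquad L_k=\ker C_{I_k},\qquad B_k=B\cap L_k .$$
We call $C$ *pointed* if for each $k$ there is $z_k$ with $C_{I_k}z_k>0$. By Gordan's theorem, this means that $0\notin\operatorname{conv}C_{I_k}$ for each $k$. It holds, for example, for nonnegative matrices without zero rows.

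We say that $C$ is in *general position* if any $n$ or fewer of its rows are linearly independent. If such a matrix is not pointed, then some $n+1$ or more rows of one group have a vanishing positive combination. In that case every problem with this matrix is trivial.

Finally, two groups $I_k$ and $I_l$, possibly equal, *cross* if the system
$$C_{I_k}d\ge0,\qquad C_{I_l}d\le0 \tag{2}$$
has only the solution $d=0$. In particular, a group crosses itself if and only if it has rank $n$.

In all asymptotic statements, $C$, the partition and the norms are fixed.

## 3 Lemmas

The first two lemmas are standard facts on weighted sums (cf. [11]).

**Lemma 1.** *If $w\in\operatorname{cone}A$, then some minimizer of $wx$ on $X$ belongs to $P(A,X)$. If $w$ is a positive combination of $A$, then all minimizers do.*

*Proof.* Given a minimizer $x$, take $y\in P(A,X)$ with $Ay\le Ax$. Then $y$ is also a minimizer. For a positive combination this forces $Ay=Ax$. □

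Put $S(A)=\{x\in-\operatorname{cone}A:\ \|x\|_2=1\}$.

**Lemma 2.** *Let $Az>0$ for some $z$. For every $x\in B\setminus S(A)$ there is an interior point $y$ of $B$ with $Ay<Ax$.*

*Proof.* Suppose there is no such $y$. Separate the interior of $B$ from the nonempty open set $x+\{d:Ad<0\}$ and pass to closures. We obtain a unit vector $w$ such that $wy\ge w(x+d)$ whenever $y\in B$ and $Ad\le0$. Taking $d=0$ gives $x=-w$. Taking $y=x$ gives $w\in\operatorname{cone}A$ by Farkas' lemma. Thus $x\in S(A)$, a contradiction. □

**Lemma 3.** *Let $C$ be in general position and $k\ne l$. If $I_k$ and $I_l$ do not cross, then $K_k\cap K_l=\{0\}$.*

*Proof.* A nonzero common point gives a relation $\sum_{i\in I_k}\lambda_iC_i=\sum_{i\in I_l}\lambda_iC_i$ with $\lambda\ge0$, $\lambda\ne0$. By general position, at least $n+1$ coefficients are positive. A solution of (2) is orthogonal to all the corresponding rows, so it is zero. Hence the groups cross. □

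**Lemma 4.** *For every non-trivial problem and every $k$ there is $d\in X-X$ such that $C_{I_k}d\ne0$ and*
$$\varphi(C,X)\ge\frac{\|C_{I_k}d\|_\infty}{m\|d\|_{p^*}} .$$

*Proof.* Let $x'$ minimize $\sum_{i\in I_k}C_ix$ on $X$. By Lemma 1, $x'\in P(C_{I_k},X)$. Let $x$ attain the inner minimum in the definition of $\varphi$ for these $x'$ and $k$, and put $d=x-x'$. Since $x$ is not efficient, $C_{I_k}d\ne0$. The entries of $C_{I_k}d$ have a nonnegative sum, so the largest is at least $\|C_{I_k}d\|_\infty/m$. □

The next lemma locates all Pareto optimal integer points of a convex body, including those which minimize no weighted sum.

**Lemma 5.** *Let $E,W,Y\subset\mathbf R^n$ be nonempty compact sets, with $E$ and $W$ convex, and let $Q=\operatorname{conv}((E+W)\cup Y)$. Let $t,g,h>0$. Suppose that*

*(a) every translate of $tW$ contains an integer point;*

*(b) $\|Aw\|_\infty\le g$ for all $w\in W$;*

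*(c) for every $y\in Y$ there is $e\in E$ with $Ay\ge Ae+h\mathbf 1$.*

*Then, for every $x\in P(A,tQ\cap\mathbf Z^n)$, the Euclidean distance from $x/t$ to $E+W$ is at most $(2g/h)\operatorname{diam}Q$.*

*Proof.* Write $x/t=(1-\theta)(e+w)+\theta y$ with $e\in E$, $w\in W$, $y\in\operatorname{conv}Y$ and $\theta\in[0,1]$. By convexity, (c) extends to $\operatorname{conv}Y$, so $Ay\ge Ae'+h\mathbf 1$ for some $e'\in E$. For $e''=(1-\theta)e+\theta e'\in E$ we obtain
$$Ax/t\ge Ae''+(\theta h-g)\mathbf 1 .$$
By (a), there is an integer point $x'\in t(e''+W)\subseteq tQ$, and $Ax'/t\le Ae''+g\mathbf 1$. Since $x'$ does not dominate $x$, we have $\theta\le2g/h$. □

A positive function $\gamma(t)$ tending to zero as $t\to\infty$ is called a *covering rate* of $C$ if it has the following property. For every $\eta>0$, all sufficiently large $t$ and all $k$, every translate of
$$t\,(\eta B_k+\gamma(t)B)$$
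contains an integer point. Clearly, $\sqrt n/t$ is a covering rate of every matrix. Typical matrices have smaller ones.

**Lemma 6.** *Let $\mu<n$. For Lebesgue almost every $C$ the following hold.*

*(a) For every $\delta>0$ there is $c>0$ such that $\|C_{I_k}d\|_\infty\ge c\|d\|_2^{\,1-n/|I_k|-\delta}$ for all $k$ and all $d\in\mathbf Z^n\setminus\{0\}$.*

*(b) For every $\alpha\in(0,n/\mu)$, the function $t^{-\alpha}$ is a covering rate of $C$.*

*Proof.* Fix $k$ and put $A=C_{I_k}$, $v=|I_k|$. Within a bounded set of matrices, those satisfying $\|Ad\|_\infty\le\|d\|_2^{1-n/v-\delta}$ have measure $O(\|d\|_2^{-n-v\delta})$. This is summable over $d\in\mathbf Z^n\setminus\{0\}$. By the Borel–Cantelli lemma, almost every $A$ satisfies only finitely many of these inequalities. Also, almost every $A$ has rank $v$ and annihilates no nonzero integer vector. Letting $\delta$ run over the positive rationals proves (a).

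For (b), consider the symmetric convex body
$$W=tB_k+t^{1-n/v-2\delta}B .$$
Its volume is at least a positive constant times $t^{-2v\delta}$. For large $t$, its points satisfy $\|d\|_2\le2t$ and $\|Ad\|_\infty=O(t^{1-n/v-2\delta})$. By (a), it then contains no nonzero integer point, so its successive minima satisfy $1\le\lambda_1\le\dots\le\lambda_n$.

Minkowski's second theorem [12] states that $\lambda_1\cdots\lambda_n\operatorname{vol}W\le2^n$. Hence $\lambda_n=O(t^{2v\delta})$. The body $\lambda_nW$ contains $n$ linearly independent integer vectors. Rounding coordinates in this basis shows that every translate of $n\lambda_nW$ contains an integer point.

Put $\tau=t^{1+3n\delta}$. Since $n\lambda_nt=o(\tau)$, for every $\eta>0$ and large $t$ we have
$$n\lambda_nW\subseteq\tau\,(\eta B_k+t^{-n/v}B),\qquad t^{-n/v}\le\tau^{-n/(\mu(1+3n\delta))}.$$
Choosing $\delta$ small enough proves (b). □

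We turn to the two constructions. The first makes $\varphi$ small, however the cones are placed.

**Lemma 7.** *Let $C$ be pointed, let every group have rank less than $n$, and let $\gamma$ be a covering rate. For all large $t$ there is a lattice-convex set $X\subset(s+1)tB$ such that the problem is non-trivial and $\varphi(C,X)=O(\gamma(t))$.*

*Proof.* Write $\gamma=\gamma(t)$ and use the covering property with $\eta=1/4$. Scale the vectors $z_k$ so that $C_iz_k>2\|C_i\|_2$ for $i\in I_k$. Put
$$M=1+\max_k\|z_k\|_2,\qquad Q=B_1+\dots+B_s,\qquad X=t(Q+M\gamma B)\cap\mathbf Z^n .$$

First we show that no integer point $x\in t(Q+\gamma B)$ is efficient. Let $x/t\in b_1+\dots+b_s+\gamma B$ with $b_l\in B_l$. For each $k$ there is an integer point $y$ with
$$y/t\in\sum_{l\ne k}b_l-\gamma z_k+\tfrac14B_k+\gamma B .$$
It belongs to $X$, and $C_i(x-y)/t\ge\gamma C_iz_k-2\gamma\|C_i\|_2>0$ for all $i\in I_k$. So $x$ is dominated in every group.

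Now take any $k$ and any $x'\in X$, say $x'/t\in b_1+\dots+b_s+M\gamma B$. Choose $b\in L_k$ with $\|b\|_2=1/2$ and $\|b-b_k\|_2\ge1/2$. There is an integer point $x$ with
$$x/t\in\sum_{l\ne k}b_l+b+\tfrac14B_k+\gamma B\subseteq Q+\gamma B .$$
This point is feasible and not efficient. Moreover,
$$\|x-x'\|_2\ge t\big(\tfrac14-(M+1)\gamma\big),\qquad |C_i(x-x')|\le t(M+1)\gamma\|C_i\|_2\quad(i\in I_k).$$
Thus every inner minimum in the definition of $\varphi$ is $O(\gamma)$. □

The second construction makes the radius itself small when the cones meet only at the origin.

**Lemma 8.** *Under the assumptions of Lemma 7, suppose also that $K_k\cap K_l=\{0\}$ for $k\ne l$. For all large $t$ there is a lattice-convex set $X\subset2tB$ with $\rho(C,X)=O(\gamma(t))$.*

*Proof.* Scale $C$ so that $\|C_i\|_2\le1$ for all $i$. Choose Euclidean unit vectors $u_k\in L_k$ and vectors $z_k\in L_k^\perp$ with $C_{I_k}z_k\ge\mathbf 1$. Put $M=\max_k\|z_k\|_2$ and $E_k=\operatorname{conv}S(C_{I_k})$.

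The compact set $E_k$ lies in $B\cap(-K_k)\subset L_k^\perp$. It does not contain $0$, because $z_kx<0$ on it. Hence the sets $E_k$ are pairwise disjoint.

We claim that there is $\omega\in(0,1]$ such that, for $k\ne l$, the distance between $E_k$ and $E_l$ is at least $\omega$ and
$$\forall y\in E_l\ \ \exists e\in E_k\quad C_{I_k}y\ge C_{I_k}e+\omega\mathbf 1 . \tag{3}$$
Indeed, by Lemma 2 the continuous function $y\mapsto\max_{x\in B}\min_{i\in I_k}C_i(y-x)$ is positive on $E_l$. So for small $\omega$ and all $y\in E_l$ the set $\{x\in B: C_{I_k}x\le C_{I_k}y-\omega\mathbf 1\}$ is nonempty. A minimizer of $\sum_{i\in I_k}C_ix$ on it lies in $S(C_{I_k})$, again by Lemma 2. This proves the claim.

Fix $\beta=\omega/(40(M+3))$ and $\eta=\beta^3$. Put
$$\gamma=\gamma(t),\qquad \varepsilon=\gamma/\beta^2,\qquad \sigma=(M+1)\gamma/\beta^3 .$$
These three numbers tend to zero, and all estimates below are for large $t$. Define
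$$W_k=\eta B_k+\gamma B,\qquad F_k=E_k+\beta u_k+\varepsilon z_k,$$
$$Q=\operatorname{conv}\bigcup_{k\in N_s}\big((E_k+W_k)\cup(F_k+W_k)\big),\qquad X=tQ\cap\mathbf Z^n,$$
$$D_i=C_i-\sigma u_k\quad(i\in I_k).$$
Thus $F_k$ is a displaced copy of $E_k$ which is slightly worse for $C_{I_k}$ and slightly better for $D_{I_k}$. Both $E_k+W_k$ and $F_k+W_k$ lie within distance $2\beta$ of $E_k$. In particular, $Q\subset2B$.

For each $k$ we apply Lemma 5 twice, with $W=W_k$, $g=(M+3)\gamma$ and $h=\varepsilon/2\ge g$. Each time $Y$ is the union of the other $2s-1$ sets generating $Q$. Condition (a) holds because $\gamma$ is a covering rate.

*First application: $A=C_{I_k}$, $E=E_k$.* For $w\in W_k$ we have $\|Aw\|_\infty\le\gamma\le g$. If $y=e+\beta u_k+\varepsilon z_k+w\in F_k+W_k$, then
$$A(y-e)\ge(\varepsilon-\gamma)\mathbf 1\ge h\mathbf 1 .$$
For the sets with index $l\ne k$, (3) gives condition (c) with margin $\omega-2\beta\ge h$.

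*Second application: $A=D_{I_k}$, $E=F_k$.* For $w\in W_k$ we have $\|Aw\|_\infty\le\gamma+\sigma(\eta+\gamma)\le g$. If $y=e+w\in E_k+W_k$ and $f=e+\beta u_k+\varepsilon z_k$, then for $i\in I_k$
$$D_i(y-f)=D_iw+\sigma\beta-\varepsilon C_iz_k\ge-g+(M+1)\varepsilon-M\varepsilon\ge h .$$
For the sets with index $l\ne k$, we move each of the two points in (3) by at most $2\beta$ and replace $C$ by $D$. This gives condition (c) with margin $\omega-4\beta-4\sigma\ge h$.

Consequently, $P(C_{I_k},X)/t$ lies near $E_k$ and $P(D_{I_k},X)/t$ lies near $F_k$, in both cases within distance
$$16(M+3)\beta^2+\eta+\gamma<\beta/2 .$$
The function $u_kx$ equals $0$ on $E_k$ and $\beta$ on $F_k$, so these sets are at distance at least $\beta$. For $l\ne k$, the distance between $E_k$ and $F_l$ is at least $\omega-2\beta\ge\beta$. Therefore $G(C,X)\cap G(D,X)=\emptyset$, and $\rho(C,X)\le\|D-C\|_{pq}=O(\gamma)$. □

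## 4 Main results

For $a\ne0$, let $\Delta_i(a)=\min_{t\ge0}\|C_i-ta\|_p$. Define
$$r(C)=\inf\{\|D-C\|_{pq}:\ \operatorname{conv}D_{I_l}\subset U\ \text{ for all } l\in N_s\},$$
$$R(C)=\sup_{a\in U}\big\|(\Delta_1(a),\dots,\Delta_m(a))\big\|_q\le\|C\|_{pq}.$$
Thus $r(C)$ is the least cost of moving every group off all the original cones. The number $R(C)$ is the cost of moving all rows to the least favourable ray outside these cones.

**Theorem 1.** *Let $C$ be pointed. If $U=\emptyset$, then $\rho(C,X)=\infty$ for every feasible set $X$. Otherwise*
$$\inf_X\rho(C,X)=r(C),\qquad \sup_{X:\ \rho(C,X)<\infty}\rho(C,X)=R(C).$$
*Both equalities remain true when $X$ runs over lattice-convex sets only. Moreover,*
$$\lim_{t\to\infty}\rho(C,\,tB\cap\mathbf Z^n)=r(C).$$

*Proof.* Suppose that $G(C,X)\cap G(D,X)=\emptyset$. If a positive combination of $D_{I_l}$ belonged to some $K_k$, Lemma 1 would give a common point of $P(D_{I_l},X)$ and $P(C_{I_k},X)$. Hence
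$$\text{every positive combination of every } D_{I_l} \text{ belongs to } U. \tag{4}$$
This settles the case $U=\emptyset$. From now on let $U\ne\emptyset$.

*The lower bound.* Replace each row $D_i$, $i\in I_l$, by $D_i+\varepsilon\sum_{j\in I_l}D_j$, where $\varepsilon>0$. By (4), the resulting matrix is admissible in the definition of $r(C)$. Letting $\varepsilon\to0$ gives $\|D-C\|_{pq}\ge r(C)$. Thus $\rho(C,X)\ge r(C)$.

*The upper bound.* Let $\rho(C,X)<\infty$, take $D$ as above, and put $a=\sum_{i\in I_1}D_i$. By (4), $a\in U$. The minimizers of $ax$ on $X$ belong to $G(D,X)$, so none belongs to $G(C,X)$. They form the efficient set of every matrix with rows $t_1a,\dots,t_ma$, where all $t_i>0$. Taking the infimum over the $t_i$ gives $\rho(C,X)\le\|(\Delta_i(a))_{i\in N_m}\|_q\le R(C)$.

*Sharpness of the lower bound.* Put $X_t=tB\cap\mathbf Z^n$. Let $D$ be admissible in the definition of $r(C)$. Such matrices exist, since all rows may equal one point of $U$. As $0\notin U$, the matrix $D$ is pointed. Also, $S(D_{I_l})\cap S(C_{I_k})=\emptyset$ for all $k,l$.

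Suppose that $G(C,X_t)$ and $G(D,X_t)$ have a common point $x_t$ for arbitrarily large $t$. Along a subsequence, $x_t\in P(C_{I_k},X_t)\cap P(D_{I_l},X_t)$ with fixed $k,l$, and $x_t/t\to x\in B$. For at least one matrix $A\in\{C_{I_k},D_{I_l}\}$ we have $x\notin S(A)$.

Take $y$ from Lemma 2 and round $ty$ to an integer point $y_t$. For large $t$ we get $y_t\in X_t$ and $Ay_t<Ax_t$, a contradiction. Therefore $\rho(C,X_t)\le\|D-C\|_{pq}$ for all large $t$, which proves the limit relation.

*Sharpness of the upper bound.* Fix $a\in U$ and $\varepsilon>0$, and consider the open half-ball
$$H=\{y:\ ay>0,\ \|y\|_{p^*}<1\}.$$
The dual formula for the distance to a convex cone gives $\Delta_i(a)=\sup_{y\in H}(-C_iy)$.

Since $a\notin K_k$, Farkas' lemma gives $y$ with $ay>0$ and $C_{I_k}y\le0$. Subtracting a small multiple of $z_k$ and scaling, we obtain a point of $H$ with $C_{I_k}y<0$. Hence there is a finite set $Y\subset H$ of rational points such that
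$$\forall k\ \exists y\in Y\ \ C_{I_k}y<0,\qquad\quad \forall i\ \exists y\in Y\ \ C_iy<-\Delta_i(a)+\varepsilon. \tag{5}$$

Let $V$ consist of the points of $Y$ that minimize over $Y$ some positive combination of some $C_{I_k}$. For all $y\in Y$ and all $k$ there is $v\in\operatorname{conv}V$ with $C_{I_k}v\le C_{I_k}y$. Otherwise, separation from $C_{I_k}(\operatorname{conv}V)+\mathbf R_+^{|I_k|}$ would give $w\in K_k$ with $wy<\min_{v\in V}wv$. The same inequality would hold for a nearby positive combination, contrary to the definition of $V$.

It follows that (5) holds with $\operatorname{conv}V$ in place of $Y$. In particular, there are rational points $v_k\in\operatorname{conv}V$ with $C_{I_k}v_k<0$. Let $N$ be a common denominator of the coordinates of these points and of the points of $V$. Put
$$X=N\operatorname{conv}(V\cup\{0\})\cap\mathbf Z^n .$$
By (5), the minimum over $Y$ of each positive combination of $C_{I_k}$ is negative. Thus each point of $NV$ minimizes such a combination on $X$, and $NV\subseteq G(C,X)$. The origin is dominated by $Nv_k$ in group $k$, so it is not efficient. It is the only minimizer of $ax$ on $X$, whence $\rho(C,X)<\infty$.

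Now let $G(C,X)\cap G(D,X)=\emptyset$, and let $w$ be a positive combination of some $D_{I_l}$. The minimum of $wx$ on $X$ is attained in $NV\cup\{0\}$. By Lemma 1 it is not attained in $NV$, so $wv>0$ for all $v\in V$. Letting $w$ tend to a row of $D$, we get $D_iv\ge0$ for all $i$ and all $v\in\operatorname{conv}V$.

For each $i$ choose $v\in\operatorname{conv}V$ with $C_iv<-\Delta_i(a)+\varepsilon$. By Hölder's inequality,
$$\|D_i-C_i\|_p\ge(D_i-C_i)v>\Delta_i(a)-\varepsilon .$$
Hence $\rho(C,X)\ge\|([\Delta_i(a)-\varepsilon]^+)_{i\in N_m}\|_q$. Since $a$ and $\varepsilon$ are arbitrary, the proof is complete. □

To decide when the best lower bound is positive, put, for pointed $C$,
$$\kappa_{kl}=\min\{\|[C_{I_l}d]^+\|_q:\ \|d\|_{p^*}=1,\ C_{I_k}d\ge0\}.$$
This number is positive exactly when $I_k$ and $I_l$ cross.

**Theorem 2.** *The following statements hold for pointed matrices $C$.*

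*(a) We have $r(C)\ge\|(\max_k\kappa_{kl})_{l\in N_s}\|_q$, with equality if $s=1$.*

*(b) If $s\le2$ or $C$ is in general position, then $r(C)>0$ if and only if two groups, equal or distinct, cross.*

*(c) If $\mu<n$ and $\mu+\nu\le n$, then $r(C)=0$ for every $C$. For every other partition, $0<r(C)<\infty$ on a nonempty open set of matrices.*

*(d) The infimum of $\varphi(C,X)$ over non-trivial problems is positive if and only if some group has rank $n$.*

*Proof.* (a) Let $D$ be admissible in the definition of $r(C)$. Strict separation of $\operatorname{conv}D_{I_l}$ from $K_k$ gives $d$ with
$$\|d\|_{p^*}=1,\qquad C_{I_k}d\ge0,\qquad D_{I_l}d<0 .$$
Then $\|D_i-C_i\|_p\ge[C_id]^+$ for $i\in I_l$. So $\|D_{I_l}-C_{I_l}\|_{pq}\ge\kappa_{kl}$ for all $k,l$, and the inequality follows.

If $s=1$, let $d$ attain $\kappa_{11}$ and choose $b$ with $\|b\|_p=bd=1$. The rows $D_i=C_i-(C_id+\varepsilon)b$ satisfy $Dd<0$, so $D$ is admissible. Its distance from $C$ tends to $\kappa_{11}$ as $\varepsilon\to0$.

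(b) Crossing implies $r(C)>0$ by (a). Suppose that no groups cross. Fix $l$ and a nonzero $u\in L_l$. It suffices to move $\operatorname{conv}C_{I_l}$ into $U$ by an arbitrarily small perturbation.

If $s=1$ or $C$ is in general position, the compact set $\operatorname{conv}C_{I_l}$ misses every $K_k$ with $k\ne l$, by Lemma 3. Its translate by $-\varepsilon u$ misses them too for small $\varepsilon>0$. It also misses $K_l\subset u^\perp$.

If $s=2$, let $k$ be the other index and let $d\ne0$ solve (2). Choose $b$ with $bd>0$ and $bu\ne0$. The translate of $\operatorname{conv}C_{I_l}$ by $-\varepsilon b$ is separated from $K_k$ by $d$ and from $K_l$ by $u$.

(c) Let $\mu<n$ and $\mu+\nu\le n$. Fix $l$ and a nonzero $u\in L_l$. The $|I_l|\times n$ matrices $A$ with $Au<0$ form an open set whose closure contains $C_{I_l}$. For $k\ne l$ we have $|I_l|\le n-\operatorname{rank}C_{I_k}$. So the rows of almost every $A$ are linearly independent modulo the row space of each such $C_{I_k}$. A matrix with both properties satisfies $\operatorname{conv}A\subset U$. Hence $r(C)=0$.

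If $\mu\ge n$, put the coordinate vectors $e_1,\dots,e_n$ into the largest group, which then crosses itself. If $\mu<n<\mu+\nu$, put $e_1,\dots,e_\mu$ into the largest group, and put the $n-\mu+1\le\nu$ vectors
$$e_{\mu+1},\ \dots,\ e_n,\qquad e_1+\dots+e_\mu-e_{\mu+1}-\dots-e_n$$
into the second largest. For these two groups (2) implies $\|d\|_1\le0$, so they cross.

In both cases let all remaining rows equal $e_1$. Then $Cz>0$ for $z=(n,1,\dots,1)$, so $C$ is pointed and $-z\in U$. This inequality and the crossing persist under small changes of $C$, the latter by compactness of the unit sphere. Thus $0<r<\infty$ near $C$.

(d) If some group has rank $n$, apply Lemma 4 to it. Otherwise apply Lemma 7 with $\gamma(t)=\sqrt n/t$. □

When $r(C)=0$, it remains to ask how fast the radius can decay. Let $\rho_T(C)$ and $\varphi_T(C)$ be the minima of $\rho(C,X)$ and $\varphi(C,X)$ over all non-trivial problems with $X\subseteq[-T,T]^n$.

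**Theorem 3.** *Let $\mu<n$. For almost every $C\in\mathbf R^{m\times n}$, as $T\to\infty$,*
$$\varphi_T(C)=T^{-n/\mu+o(1)},$$
$$\rho_T(C)=\begin{cases}T^{-n/\mu+o(1)}&\text{if no two groups cross,}\\ r(C)+o(1),\ \text{ where } 0<r(C)<\infty,&\text{otherwise.}\end{cases}$$
*The same holds if the minima are taken over lattice-convex sets only.*

*Proof.* Almost every $C$ is in general position and satisfies the conclusions of Lemma 6. Since $\mu<n$, such a matrix is pointed, all groups have rank less than $n$, and $U\ne\emptyset$.

Apply Lemmas 4 and 6(a) to a group of size $\mu$. Together with (1), they give, for each $\delta>0$, a constant $c>0$ such that
$$\rho_T(C)\ge\varphi_T(C)\ge c\,T^{-n/\mu-\delta}.$$
Lemmas 6(b) and 7, with $t=T/(s+1)$, give $\varphi_T(C)=O(T^{-\alpha})$ for every $\alpha\in(0,n/\mu)$.

If no two groups cross, Lemma 3 allows us to apply Lemma 8 with $t=T/2$. This gives $\rho_T(C)=O(T^{-\alpha})$ for the same $\alpha$. If two groups cross, then $r(C)>0$ by Theorem 2(a), and $\rho_T(C)\to r(C)<\infty$ by Theorem 1. All sets used for the upper estimates are lattice-convex. □

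## 5 Corollaries

For the Pareto set, Theorems 1 and 2(a) give a closed formula.

**Corollary 1.** *If $s=1$ and $C$ is pointed, then*
$$\inf_X\rho(C,X)=\min_{d\ne0,\ Cd\ge0}\frac{\|Cd\|_q}{\|d\|_{p^*}} .$$
*This number is positive if and only if $\operatorname{rank}C=n$.*

The two bounds may coincide. For the identity matrix with $s=1$, $p=1$ and $q=\infty$, this minimum equals $1=\|C\|_{pq}$. So every non-degenerate problem with this matrix has radius exactly $1$.

For extreme solutions we have $\mu=1$, and Theorems 2 and 3 give the following.

**Corollary 2.** *Let $s=m$. Then $\inf_X\rho(C,X)=0$ for every $C$ without zero rows, and $\rho_T(C)=T^{-n+o(1)}$ for almost every $C$.*

In several cases the upper bound of [8] cannot be lowered for even one matrix.

**Corollary 3.** *For pointed $C$, the supremum of the finite radii equals $\|C\|_{pq}$ in each of the following cases:*

*(a) $m\le n$ and $\mu<n$;*

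*(b) $Cz>0$ for some $z$, and either $p=2$ or $q=\infty$.*

*Proof.* (a) Choose $y_i$ with $\|y_i\|_{p^*}=1$ and $C_iy_i=\|C_i\|_p$. The $m\le n$ inequalities $ay_i\le0$ have a solution $a\ne0$. For $t\ge0$ we get $\|C_i-ta\|_p\ge(C_i-ta)y_i\ge\|C_i\|_p$, so $\Delta_i(a)=\|C_i\|_p$ for all $i$. The set $U$ is dense and the functions $\Delta_i$ are continuous away from $0$. Hence $R(C)=\|C\|_{pq}$.

(b) Every $a$ with $az<0$ belongs to $U$. For $p=2$ take $a=-z$. For $q=\infty$ take $a=-C_i$, where $C_i$ is a row of largest norm. □

Outside these cases a strict improvement is possible. Let $s=1$, $p=\infty$, $q<\infty$, and
$$C=\begin{pmatrix}3&-2&-2\\-2&3&-2\\-2&-2&3\end{pmatrix},\qquad C^{-1}=-\frac15\begin{pmatrix}1&2&2\\2&1&2\\2&2&1\end{pmatrix}.$$
Every nonzero $a\le0$ is interior to $\operatorname{cone}C=\{a:aC^{-1}\ge0\}$. So every nonzero $a$ in the closure of $U$ has some coordinate $a_i>0$, and then $\Delta_i(a)<3$. By compactness, $R(C)<\|C\|_{pq}$.

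For rational data the exponent does not depend on the partition.

**Corollary 4.** *Let $C$ be rational and pointed, and let every group have rank less than $n$. Then $\varphi_T(C)=\Theta(1/T)$. If the cones $K_k$ meet pairwise only at the origin, then also $\rho_T(C)=\Theta(1/T)$.*

*Proof.* The nonzero vectors $C_{I_k}d$ with $d\in\mathbf Z^n$ are bounded away from zero, so Lemma 4 and (1) give the lower estimates. Lemmas 7 and 8 with $\gamma(t)=\sqrt n/t$ give the upper ones. □

Finally, we exhibit the effect of crossing with three variables and four criteria.

**Corollary 5.** *Let $s=2$, $p=q=\infty$ and*
$$C_{I_1}=\begin{pmatrix}1&0&1\\-1&0&1\end{pmatrix},\qquad C_{I_2}=\begin{pmatrix}0&1&1\\0&-1&1\end{pmatrix}.$$
*Then $1/2\le\rho(C,X)\le1$ for every non-degenerate problem. Nevertheless, $\varphi(C,X)$ takes arbitrarily small values on such problems, and the radius of each group taken alone tends to zero on the sets $tB\cap\mathbf Z^3$.*

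*Proof.* If $C_{I_1}d\ge0$, then $d_3\ge|d_1|$, and hence
$$\|[C_{I_2}d]^+\|_\infty=|d_2|+d_3\ge\|d\|_1/2 .$$
Thus $\kappa_{12}\ge1/2$, and symmetrically $\kappa_{21}\ge1/2$. Since $\|C\|_{pq}=1$, Theorems 1 and 2(a) give the bounds on $\rho$.

For $X=\{-T,\dots,T\}^2\times\{0,1\}$, the efficient solutions are those with $x_3=0$, so the problem is non-degenerate. Given an efficient $x'$ and a group, change $x'_3$ to $1$ and move the coordinate ignored by that group by at least $T$. This gives $\varphi(C,X)\le1/(T+1)$.

The last assertion follows from Theorem 1 and Corollary 1, since both groups have rank $2$. □

This example also shows that the hypothesis of Theorem 2(b) cannot be dropped. Replace the second group by the two groups $\{(0,1,1),(0,0,1)\}$ and $\{(0,-1,1),(0,0,1)\}$. No groups cross any more, since each system (2) is solved by $\pm e_1$ or $\pm e_2$. But $U$ and the first group are unchanged, so the proof of Theorem 2(a) still gives $r(C)\ge1/2$.
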